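\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{teor}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{rem}{Remark}

\newcommand{\tp}{^{\top}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cV}{\mathscr{V}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\cI}{\mathscr{I}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\epf}{\hfill $\Box$ \vskip 2ex}

\begin{document}

\title{Spurious solutions of homogeneous algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solutions of a discrete-time homogeneous algebraic Riccati equation can be obtained, in families, by compressing the solutions of a Stein equation. We determine when these families miss no solution. If the weight is non-singular and the Stein equation is solvable, this happens exactly when all eigenvalues of the dynamics that occur in reciprocal pairs are semisimple. For a reachable system with positive definite weight, we give a necessary and sufficient condition that does not require the Stein equation to be solvable; the families are then generated by the solutions of maximal rank. If, in addition, the dynamics is non-singular and the Stein equation is solvable, the families are dense in the solution set exactly when, for each reciprocal pair, all Jordan blocks have the same size.
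\end{abstract}

\section{Introduction}

The difference of two solutions of an Algebraic Riccati Equation satisfies a Homogeneous Algebraic Riccati Equation (HARE). This observation goes back to Willems \cite{Willems} and underlies the parametrizations by invariant subspaces in \cite{Coppel,Shayman,Wimmer}; see \cite{LR} for a general account. In discrete time the HARE reads
\begin{equation}\label{hare}
Q=A\tp QA-A\tp QB(R+B\tp QB)^{-1}B\tp QA,
\end{equation}
with $A\in\RR^{n\times n}$, $B\in\RR^{n\times m}$ and $R=R\tp\in\RR^{m\times m}$ non-singular. Call an eigenvalue $\lambda\neq0$ of $A$ \emph{mixed} if $1/\lambda$ is also an eigenvalue. Under the usual assumptions, and in the absence of mixed eigenvalues, a solution of \eqref{hare} is determined by its kernel.

Dilip, Pillai and Jungers \cite{DPJ} showed how to extract solutions of low rank from a solution of full rank. Ferrante and Picci \cite[Theorem 3.1]{FP}, allowing mixed eigenvalues, attached to each solution $P$ of the Stein equation
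\begin{equation}\label{stein}
APA\tp-P=G,\qquad G:=BR^{-1}B\tp,
\end{equation}
the family of matrices
\begin{equation}\label{fam}
Q=[(I-\Pi_\cS)P(I-\Pi_\cS)]^+,
\end{equation}
where $\cS$ is an $A$-invariant subspace. They left open whether these families contain every solution \cite[Remark 3.1]{FP}. Alpago and Ferrante \cite{AF} found a solution outside all the families, which they called \emph{spurious}. They also proved that there is no such solution if $A$ has at most one pair of reciprocal eigenvalues and both are simple. We are not aware of a later improvement of this condition.

We prove three necessary and sufficient conditions. First, if \eqref{stein} is solvable, every solution has the form \eqref{fam} exactly when the mixed eigenvalues are semisimple (Theorem \ref{t-cover}). Their number and multiplicities are arbitrary, and the hypotheses of \cite{AF} that $(A,B)$ be reachable, $A$ non-singular and $R>0$ are not needed.

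Second, we treat the case in which \eqref{stein} may be unsolvable, where \eqref{fam} yields nothing. For $(A,B)$ reachable and $R>0$ we let the solutions of maximal rank take the place of the non-singular ones, and we classify all equations whose solutions are covered by the resulting families (Theorem \ref{t-main}). Exactly three configurations appear besides the semisimple one.

Third, for $(A,B)$ reachable, $R>0$, $A$ non-singular and \eqref{stein} solvable, we determine when every spurious solution is a limit of non-spurious ones (Theorem \ref{t-dense}). When this fails, the dimension of the solution set can exceed that of the union of the families by an amount of order $n^2$. Density is not studied here for unsolvable \eqref{stein}.

\textbf{Notation.} We write $X^+$ for the Moore--Penrose inverse of $X$, $\cI_X$ for its set of invariant subspaces, and $\Pi_\cS$ for the orthogonal projector onto $\cS$. Subspaces converge when their projectors do. The form $(v,w)\mapsto v\tp Pw$ restricted to a subspace $\cV$ is denoted by $P|_\cV$. An eigenvalue is semisimple if all its Jordan blocks have size one. Solutions of \eqref{hare} and \eqref{stein} are real and symmetric, and in \eqref{hare} the matrix $R+B\tp QB$ must be invertible.

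\section{Families generated by the Stein equation}

The result to be improved is the following.

\begin{teor}[{\cite[Theorems 2.2 and 2.3]{AF}}]\label{t-AF}
Suppose that $(A,B)$ is reachable, $A$ is non-singular, $R>0$, and \eqref{stein} is solvable. Then \eqref{fam} solves \eqref{hare} for every solution $P$ of \eqref{stein} and every $\cS\in\cI_A$. All solutions arise in this way if $A$ has at most one pair of reciprocal eigenvalues, both simple.
\end{teor}

To a symmetric matrix $Q$ we attach the pair
$$\cV:=\im Q,\qquad p:=Q^+|_\cV .$$
This is a bijection between symmetric matrices and subspaces equipped with a non-degenerate symmetric bilinear form. The next lemma is a coordinate-free version of the order reduction used in \cite{FP,AF}.

\begin{lemm}\label{l-pair}
Let $R$ be non-singular. Then $Q$ solves \eqref{hare} if and only if $A\tp\cV=\cV$ and
\begin{equation}\label{form}
p(A\tp v,A\tp w)-p(v,w)=v\tp Gw,\quad v,w\in\cV.
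\end{equation}
\end{lemm}
\pf
The matrix $R+B\tp QB$ is invertible if and only if $I+GQ$ is, and \eqref{hare} can then be written as $Q=A\tp Q(I+GQ)^{-1}A$. A solution therefore satisfies $\cV\subseteq A\tp\cV$, and equality follows by counting dimensions.

Now assume $A\tp\cV=\cV$. Let the columns of $V$ be an orthonormal basis of $\cV$. Then $A\tp V=VA_1\tp$ with $A_1$ invertible, and $Q=VP_1^{-1}V\tp$, where $P_1$ is the matrix of $p$. Put $G_1:=V\tp GV$. The matrix $I+GQ$ is invertible if and only if $P_1+G_1$ is, and then $Q(I+GQ)^{-1}=V(P_1+G_1)^{-1}V\tp$. Thus \eqref{hare} becomes $P_1^{-1}=A_1\tp(P_1+G_1)^{-1}A_1$. This identity, including the existence of the inverse, is equivalent to $A_1P_1A_1\tp=P_1+G_1$, which is \eqref{form}.
\epf

\begin{teor}\label{t-cover}
Let $A$ and $B$ be arbitrary, let $R$ be non-singular, and suppose that \eqref{stein} is solvable. Every solution of \eqref{hare} has the form \eqref{fam}, with $P$ a solution of \eqref{stein} and $\cS\in\cI_A$, if and only if every mixed eigenvalue of $A$ is semisimple.
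\end{teor}
\pf
Put $F:=A\tp$ and fix a solution $P_0$ of \eqref{stein}. Call a symmetric form $d$ invariant if $d(Fv,Fw)=d(v,w)$. If a solution $Q$ has the form \eqref{fam}, then $\cV\subseteq\cS^\perp$ and $p=P|_\cV$. Conversely, $p=P|_\cV$ gives \eqref{fam} with $\cS=\cV^\perp\in\cI_A$. Hence $Q$ has the required form if and only if the invariant form $p-P_0|_\cV$ extends to an invariant form on $\RR^n$.

\emph{Sufficiency.} Let $d$ be an invariant form on $\cV\in\cI_F$. Write $\RR^n=X_1\oplus X_2$, where $X_1$ is the spectral subspace of $F$ for the mixed eigenvalues and $X_2$ is that for the others. Generalized eigenspaces of $F|_\cV$ for $\lambda$ and $\mu$ are $d$-orthogonal unless $\lambda\mu=1$. So $\cV\cap X_2$ is $d$-orthogonal to all of $\cV$. Since $F$ is semisimple on $X_1$, there is a projector $\rho$ onto $\cV\cap X_1$ that commutes with $F$ and vanishes on $X_2$. The form $d(\rho v,\rho w)$ is an invariant extension of $d$.

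\emph{Necessity.} Extend all forms bilinearly to complex vectors. Let $\lambda$ be mixed and not semisimple. There are non-zero vectors $v=(F-\lambda I)v'$ and $w$ with $Fv=\lambda v$ and $Fw=\lambda^{-1}w$. We take them real if $\lambda$ is real, and we take $w=\bar v$ if $|\lambda|=1$. An invariant form $\Delta$ on $\RR^n$ satisfies
$$\Delta(Fv',w)=\lambda\Delta(Fv',Fw)=\lambda\Delta(v',w),$$
so that $\Delta(v,w)=0$.

Let $\cV$ be the real subspace whose complexification is spanned by $v,w,\bar v,\bar w$. Once repetitions are removed, these are eigenvectors for distinct non-zero eigenvalues. Define a symmetric form by $d(v,w)=d(\bar v,\bar w)=1$, with value zero on all other unordered pairs of these vectors. It is real, invariant and non-degenerate on $\cV$. Choose a real $\tau\ne0$ for which $p:=P_0|_\cV+\tau d$ is non-degenerate. By Lemma \ref{l-pair}, $(\cV,p)$ defines a solution, and $\tau d$ has no invariant extension.
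\epf

\section{Families generated by the solutions of maximal rank}

From now on $(A,B)$ is reachable and $R>0$. The matrix $A$ may be singular, and \eqref{stein} may be unsolvable.

Write $Q'\preceq Q$ if $\cV'\subseteq\cV$ and $p'$ is the restriction of $p$. Since $p(Qx,Qy)=x\tp Qy$, this relation is preserved by changes of basis in the state space. We may therefore assume that
$$A=\diag(A_0,A_s,A_u),$$
where the eigenvalues of $A_0$ have modulus $0$ or $1$, those of $A_s$ have modulus in $(0,1)$, and those of $A_u$ have modulus greater than $1$. Let $n_s,n_u$ be the orders of $A_s,A_u$, and partition $B$ and $G$ accordingly. The equations
$$A_sP_sA_s\tp-P_s=G_{ss},\qquad A_uP_uA_u\tp-P_u=G_{uu}$$
have unique solutions. By reachability, $P_s<0$ and $P_u>0$. On $\RR^{n_s}\oplus\RR^{n_u}$ define
\begin{gather*}
\Gamma:=\begin{bmatrix}A_s&-G_{su}A_u^{-\top}\\0&A_u^{-\top}\end{bmatrix},\qquad U:=\RR^{n_s}\oplus0,\\
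H:=\diag(P_s+I,\,P_u-I).
\end{gather*}
For $N\in\cI_\Gamma$ put
\begin{equation}\label{delta}
\delta(N):=\dim(N\cap U)+\codim(N+U).
\end{equation}
Write $N'\preceq N$ if there are invariant subspaces $U',M'$ with
\begin{equation}\label{order}
\begin{gathered}
N\cap U\subseteq U'\subseteq U\subseteq M'\subseteq N+U,\\
N'=U'+(N\cap M').
\end{gathered}
\end{equation}
In this case $U'=N'\cap U$ and $M'=N'+U$. The modular law shows that $\preceq$ is a partial order, and $N'\prec N$ implies $\delta(N')>\delta(N)$.

That solutions correspond to the invariant subspaces of the stable part of a symplectic matrix is classical; see \cite{LR}, and \cite{Shayman,FMX} for continuous time. We prove a version that also records the rank and the order.

\begin{lemm}\label{l-param}
The map $N\mapsto\diag(0,Q_N)$, where
\begin{equation}\label{QN}
Q_N:=(\Pi_N-\Pi_U)\,[I+H(\Pi_N-\Pi_U)]^{-1},
\end{equation}
is a homeomorphism from $\cI_\Gamma$ onto the set of solutions of \eqref{hare}. It is an isomorphism for $\preceq$, and
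$$\rank Q_N=n_s+n_u-\delta(N).$$
Moreover, if $A\tp\cV=\cV$, every symmetric form on $\cV$ that satisfies \eqref{form} is non-degenerate.
\end{lemm}
\pf
Let $A\tp\cV=\cV$ and let $p$ be a symmetric form satisfying \eqref{form}. The restriction of $A\tp$ to $\cV$ has no zero eigenvalue. If it had an eigenvector $v$ with eigenvalue of modulus one, \eqref{form} would give $\bar v\tp Gv=0$, hence $B\tp v=0$, against reachability. Thus $\cV=0\oplus\cV_s\oplus\cV_u$, and we omit the first block from now on.

By uniqueness for the Stein equations on $\cV_s$ and $\cV_u$, the form $p$ agrees there with $P_s$ and $P_u$. It is negative definite on $\cV_s$ and positive definite on $\cV_u$, so it is non-degenerate. By Lemma \ref{l-pair}, solutions correspond to triples $(\cV_s,\cV_u,c)$, where $\cV_s\in\cI_{A_s\tp}$, $\cV_u\in\cI_{A_u\tp}$, and $c$ is a bilinear form on $\cV_s\times\cV_u$ with
\begin{equation}\label{cross}
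c(A_s\tp v,A_u\tp y)-c(v,y)=v\tp G_{su}y.
\end{equation}

Triples consisting of two arbitrary subspaces and a bilinear form correspond bijectively to subspaces of $\RR^{n_s}\oplus\RR^{n_u}$ through
$$N=\{(x,y):\ y\in\cV_u,\ v\tp x=c(v,y)\ \ \forall v\in\cV_s\}.$$
Here $N\cap U=\cV_s^\perp\oplus0$ and $N+U=\RR^{n_s}\oplus\cV_u$. These two subspaces are $\Gamma$-invariant exactly when $\cV_s$ and $\cV_u$ are invariant. In that case, for $(x,y)\in N$ and $y':=A_u^{-\top}y$, the condition $\Gamma(x,y)\in N$ reads
$$c(A_s\tp v,A_u\tp y')-v\tp G_{su}y'=c(v,y')\quad\forall v\in\cV_s,$$
which is \eqref{cross}. This gives the bijection and the rank formula. Restricting a triple to $\cV_s'\times\cV_u'$ replaces $N$ by the subspace \eqref{order} with $U'=(\cV_s')^\perp\oplus0$ and $M'=\RR^{n_s}\oplus\cV_u'$. So the two orders agree.

Let $Q$ correspond to $N$. For any vector $w$ write $\Pi_Nw=(x,y)$ and $w-\Pi_Nw=(-v,z)$. Orthogonality to $N$ gives $v\in\cV_s$ and $z\tp y'=c(v,y')$ for all $y'\in\cV_u$. Set
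\begin{align*}
\eta&:=(\Pi_N-\Pi_U)w=(v,y)\in\cV,\\
\xi&:=w+H\eta=(x+P_sv,\ z+P_uy).
\end{align*}
Then $\xi\tp\eta'=p(\eta,\eta')$ for all $\eta'\in\cV$, that is, $Q\xi=\eta$. In particular, $\xi=0$ forces $\eta=0$ and then $w=0$. So the inverse in \eqref{QN} exists and $Q=Q_N$. The bijection is continuous and $\cI_\Gamma$ is compact, so it is a homeomorphism.
\epf

Define the \emph{family} of a solution $\hat Q$ to be the set of matrices \eqref{fam} with $P=\hat Q^+$ and $\ker\hat Q\subseteq\cS\in\cI_A$. By Lemmas \ref{l-pair} and \ref{l-param}, it consists exactly of the solutions $Q\preceq\hat Q$. Call a solution \emph{spurious} if it lies in the family of no solution of maximal rank. When $A$ is non-singular and \eqref{stein} is solvable, the solutions of maximal rank are the inverses of the solutions of \eqref{stein}. We then recover the families and the spurious solutions of \cite{AF}.

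The problem splits over the eigenvalues of $\Gamma$. For an eigenvalue $\lambda$, let $M_\lambda$ be the generalized eigenspace, taken real if $\lambda$ is real and complex otherwise. Let $T_\lambda$ be the restriction of $\Gamma-\lambda I$ to $M_\lambda$, and let $U_\lambda$ consist of the vectors of $M_\lambda$ whose second block vanishes. The Jordan blocks of $T_\lambda$ on $U_\lambda$ have the sizes of those of $A$ at $\lambda$. On $M_\lambda/U_\lambda$ they have the sizes of those of $A$ at $1/\lambda$.

Take one $\lambda$ from each conjugate pair. Then $\cI_\Gamma$ is the product of the sets $\cI_{T_\lambda}$, both as a topological space and as an ordered set. The function $\delta$ is the sum of the functions \eqref{delta} of the factors, with the non-real factors counted twice. Call an element of a factor spurious if it lies below no minimizer of $\delta$. Then $N$ corresponds to a spurious solution if and only if one of its components is spurious. If $\lambda$ is not mixed, then $U_\lambda=0$ or $U_\lambda=M_\lambda$. Such a factor has a greatest element and hence no spurious ones.

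We therefore fix a nilpotent operator $T$ on a real or complex space $M$ and an invariant subspace $0\ne U\ne M$, with $\delta$ and $\preceq$ given by \eqref{delta} and \eqref{order}. Every invariant subspace lies below a $\preceq$-maximal one. Hence \emph{there is no spurious subspace if and only if $\delta$ is constant on the maximal subspaces}.

Taking annihilators replaces $(M,U,T)$ by $(M^*,U^\perp,T^*)$ and preserves $\delta$, $\preceq$ and the topology. We refer to this as duality. We use the following notation:
\begin{itemize}
\item $K:=\ker T$ and $r:=\dim(U\cap K)\geq1$;
\item $\ell_1\ge\dots\ge\ell_q$ are the sizes of the Jordan blocks of $T$, and $\Lambda_j:=\ell_1+\dots+\ell_j$;
\item $\langle x,y,\dots\rangle$ is the invariant subspace generated by $x,y,\dots$;
\item Jordan generators are vectors $e_i$ with $M=\bigoplus_i\langle e_i\rangle$ and $\dim\langle e_i\rangle=\ell_i$.
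\end{itemize}
An invariant subspace $N$ is \emph{neat} if $N\cap TM=TN$ or, equivalently, if the preimage $T^{-1}N$ equals $N+K$. An invariant subspace with an invariant complement is neat. This notion, and the use of subspaces maximal among those disjoint from $U$, come from the theory of abelian groups; compare \cite{IW,Pierce}.

Finally, if all $\ell_i$ are equal to $\ell$, the Smith normal form shows that every invariant $N$ can be written, for suitable Jordan generators, as
\begin{equation}\label{smith}
N=\textstyle\bigoplus_i\langle T^{\ell-d_i}e_i\rangle,\qquad 0\le d_i\le\ell.
\end{equation}

\begin{lemm}\label{l-max}
An invariant subspace $N$ is maximal if and only if
\begin{equation}\label{max}
N\cap U\subseteq TN\quad\text{and}\quad T^{-1}N\subseteq N+U.
\end{equation}
\end{lemm}
\pf
If the first inclusion fails, choose a hyperplane $\hat N$ of $N$ that contains $TN$ but not $N\cap U$. It is invariant and $N=(N\cap U)+\hat N$, so $N\prec\hat N$. The second inclusion is dual to the first.

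Conversely, assume \eqref{max} and $N\preceq\hat N$. By \eqref{order},
$$N=(N\cap U)+(N\cap\hat N)=TN+(N\cap\hat N).$$
Iterating and using nilpotency gives $N\subseteq\hat N$. If this inclusion were strict, there would be $x\in\hat N\setminus N$ with $Tx\in N$. But then $x\in\hat N\cap(N+U)\subseteq N$, by \eqref{max} and \eqref{order}.
\epf

\begin{lemm}\label{l-gen}
For any Jordan generators, there is an invariant complement $N_0$ of $\langle e_1,\dots,e_r\rangle$ with $N_0\cap U=0$. Every such complement is maximal and satisfies
$$\delta(N_0)=\Lambda_r-\dim U.$$
If $r<q$, one can choose $N_0$ so that $N_0\cap K$ is not contained in a prescribed hyperplane of $K$.
\end{lemm}
\pf
For any scalars $a_{ij}$, the vectors
$$e_i+\textstyle\sum_{j\le r}a_{ij}T^{\ell_j-\ell_i}e_j,\qquad i>r,$$
generate an invariant complement. With $z_i:=T^{\ell_i-1}e_i$, its intersection with $K$ is spanned by the vectors $z_i+\sum_{j\le r}a_{ij}z_j$. These spans form a dense open set among the $(q-r)$-dimensional subspaces of $K$. A generic one is complementary to $U\cap K$ and, if $r<q$, does not lie in the prescribed hyperplane. Then $N_0\cap U=0$, because a non-zero invariant subspace meets $K$ non-trivially.

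Any complement as in the statement is neat and satisfies $\dim(N_0\cap K)=q-r$. Hence $K\subseteq N_0+U$, and \eqref{max} follows. The value of $\delta$ follows from $\codim N_0=\Lambda_r$.
\epf

The next lemma is the main step of the classification.

\begin{lemm}\label{l-key}
Suppose that there is no spurious subspace. If $K\not\subseteq U$, then $U\subseteq K$. If $U\not\subseteq TM$, then $TM\subseteq U$.
\end{lemm}
\pf
The two statements are dual, so we prove the first. Suppose that $K\not\subseteq U$, so that $r<q$, and that $TU\ne0$. Choose a line $L\subseteq TU\cap K$ and pass to $M/L$.

Since $L\subseteq TU$, the kernel $T^{-1}L/L$ of the induced operator has dimension $q$, and its intersection with $U/L$ has dimension $r$. This kernel contains $K/L$ as a hyperplane. The Jordan sizes on $M/L$ are obtained by lowering one $\ell_i$ by one. So the $r$ largest have sum at least $\Lambda_r-1$.

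Apply Lemmas \ref{l-max} and \ref{l-gen} to $M/L$, $U/L$ and the hyperplane $K/L$. We obtain an invariant $N\supseteq L$ with
$$N\cap U=L,\quad T^{-1}N\subseteq N+U,\quad\codim N\ge\Lambda_r-1,$$
which contains a vector $x$ with $0\ne Tx\in L$. Thus $L\subseteq TN$, and $N$ is maximal. However,
\begin{align*}
\delta(N)&=1+\codim N-(\dim U-1)\\
&\ge\Lambda_r-\dim U+1=\delta(N_0)+1,
\end{align*}
with $N_0\subseteq M$ as in Lemma \ref{l-gen}. So $N$ is spurious, a contradiction.
\epf

\begin{teor}\label{t-main}
Let $(A,B)$ be reachable and $R>0$. The families of the solutions of maximal rank contain all solutions of \eqref{hare} if and only if, for every mixed eigenvalue $\lambda$ with $|\lambda|<1$, at least one of the following holds:
\begin{itemize}
\item[(a)] $\im T_\lambda\subseteq U_\lambda\subseteq\ker T_\lambda$, that is, $\lambda$ and $1/\lambda$ are semisimple eigenvalues of $A$;
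\item[(b)] $U_\lambda\subseteq\im T_\lambda\subseteq\ker T_\lambda$;
\item[(c)] $\im T_\lambda\subseteq\ker T_\lambda\subseteq U_\lambda$;
\item[(d)] $U_\lambda=\im T_\lambda^k=\ker T_\lambda^k$ for some $k\ge1$.
\end{itemize}
\end{teor}
\pf
We work in one factor and drop the index $\lambda$.

\emph{Sufficiency.} Let $N$ be maximal. We show that $\delta(N)$ does not depend on $N$. In cases (a) and (b) we have $TU=0$, so \eqref{max} gives $N+U=T^{-1}N$. This space has dimension $\dim K+\dim(N\cap TM)$. Therefore
\begin{equation}\label{dab}
\delta(N)=\dim(N\cap U)+\rank T-\dim(N\cap TM).
\end{equation}
In case (a),
$$N\cap U\subseteq TN\subseteq N\cap TM\subseteq N\cap U,$$
so $\delta(N)=\rank T$. In case (b), $U\subseteq TM\subseteq K\subseteq N+U$, whence $TM=(N\cap TM)+U$. Taking dimensions and using \eqref{dab} gives $\delta(N)=\dim U$. Case (c) is dual to (b).

In case (d) all Jordan blocks have size $2k$. With generators as in \eqref{smith}, both $N$ and $U=T^kM$ split along the blocks, so \eqref{max} holds in each block. Within a block, the parts of $N$ and $U$ are nested. Hence \eqref{max} forces the part of $N$ to be zero or the whole block. Either way the block contributes $k$ to $\delta(N)$, and $\delta(N)=kq$.

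\emph{Necessity.} Suppose that $\delta$ is constant on the maximal subspaces. There are four cases.

If $K\not\subseteq U$ and $U\not\subseteq TM$, Lemma \ref{l-key} gives (a).

If $K\not\subseteq U$ and $U\subseteq TM$, Lemma \ref{l-key} gives $U\subseteq K\cap TM$. Hence $\dim U=r$ and $\ell_r\ge2$. The subspace $M$ is maximal, with $\delta(M)=r$. Comparison with Lemma \ref{l-gen} gives $\Lambda_r=2r$. So $\ell_1=2$, and (b) holds.

If $K\subseteq U$ and $U\not\subseteq TM$, duality gives (c).

Finally, let $K\subseteq U\subseteq TM$. Every neat subspace then satisfies \eqref{max}. Since
$$\delta(N)=\delta(0)+2\dim(N\cap U)-\dim N,$$
we obtain
\begin{equation}\label{half}
\dim N=2\dim(N\cap U)\quad\text{for every neat }N.
\end{equation}
Taking $N=\langle e_i\rangle$ shows that $\ell_i$ is even and that $T^{\ell_i/2}e_i\in U$. Suppose that $\ell_i>\ell_j$, and put $N:=\langle Te_i+e_j\rangle$. Its generator is not in $TM$, and $TN$ is a hyperplane of $N$, so $N$ is neat. Its dimension is the odd number $\ell_i-1$, contradicting \eqref{half}. Thus all blocks have the same size $2k$, and $T^kM\subseteq U$. Equality follows from \eqref{half} with $N=M$, and (d) holds.
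\epf

\begin{rem}
None of the four conditions can be omitted. Every real triple $(M,U,T)$ arises from an equation \eqref{hare}: read $A_s$, $A_u$ and $G_{su}$ off $\Gamma=\frac12I+T$, complete $G_{su}$ to a matrix $G>0$, and take $B=I$, $R=G^{-1}$. If $T=0$, only (a) holds. For two blocks of size two and $\dim U=1$, only (b) holds, and for the dual triple only (c) holds. For one block of size four and $\dim U=2$, only (d) holds.

Each of (b), (c) and (d) prevents $U_\lambda$ from having an invariant complement. They are therefore invisible in the setting of Theorem \ref{t-AF}, where $\delta$ attains the value zero.
\end{rem}

For single-input systems the criterion can be read off the characteristic polynomial of $A$.

\begin{corr}
Let $m=1$, let $(A,B)$ be reachable and let $R>0$. There is no spurious solution if and only if every mixed eigenvalue $\lambda$ has the same algebraic multiplicity as $1/\lambda$.
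\end{corr}
\pf
For $|\lambda|=1$ the multiplicities agree because $A$ is real. Let $|\lambda|<1$, and let $(x,y)$ be an eigenvector of $\Gamma$ for $\lambda$. Then $(A_s-\lambda I)x=\lambda G_{su}y$. Multiplying by a left eigenvector $v\tp$ of $A_s$ for $\lambda$ gives $(v\tp B_s)(B_u\tp y)=0$. Since $A_u\tp y=\lambda^{-1}y$, reachability forces $y=0$. As $A_s$ is cyclic, $T_\lambda$ has a single Jordan block. For a single block, each of (a)--(c) implies (d), and (d) means $\dim M_\lambda=2\dim U_\lambda$.
\epf

\section{Density of the families}

We return to the setting of \cite{AF} and ask whether spurious solutions can at least be approximated by matrices of the form \eqref{fam}.

\begin{teor}\label{t-dense}
Suppose that $(A,B)$ is reachable, $A$ is non-singular, $R>0$, and \eqref{stein} is solvable. The union of the families \eqref{fam} is dense in the set of solutions of \eqref{hare} if and only if, for every mixed eigenvalue $\lambda$, all Jordan blocks of $A$ at $\lambda$ and at $1/\lambda$ have one common size, which may depend on $\lambda$.
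\end{teor}
\pf
By Lemma \ref{l-param} and the product decomposition, it suffices to treat one mixed factor $(M,U,T)$. A non-singular solution exists, so the minimum of $\delta$ is zero. The minimizers are the invariant complements of $U$. In particular, the $q$ blocks of $T$ have the sizes of the $r$ blocks of $A$ at $\lambda$ together with the $q-r$ blocks at $1/\lambda$, and $0<r<q$.

\emph{Necessity.} The subspaces $N_0$ of Lemma \ref{l-gen} form a non-empty open subset of $\cI_T$. By density, one of them is not spurious. Being maximal, it has $\delta(N_0)=0$, so $\Lambda_r=\dim U$. The dual argument gives $\Lambda_{q-r}=\codim U$. Hence
$$\Lambda_r+\Lambda_{q-r}=\Lambda_q.$$
For $0<j<q$ we have $\Lambda_j\ge(j/q)\Lambda_q$, with equality only if all $\ell_i$ are equal. So all $\ell_i$ are equal.

\emph{Sufficiency.} Let all blocks have size $\ell$. The numbers $d_i$ in \eqref{smith} are the Jordan sizes of $T|_N$, padded with zeros. Let $\mathscr D$ be the set of invariant subspaces for which at most one $d_i$ differs from both $0$ and $\ell$.

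We first show, by a standard deformation, that $\mathscr D$ is dense. Suppose that $0<d_j\le d_i<\ell$ with $i\ne j$. For $\varepsilon\ne0$ put
$$g:=T^{\ell-d_i}e_i+\varepsilon T^{\ell-d_i-1}e_j.$$
Let $N_\varepsilon$ be obtained from \eqref{smith} by replacing the $i$-th summand with the span of $g,Tg,\dots,T^{d_i-1}g$. It is invariant, because $T^{d_i}g=\varepsilon T^{\ell-1}e_j$ lies in the $j$-th summand. Also $N_\varepsilon\to N$ as $\varepsilon\to0$.

The part of $N_\varepsilon$ in $\langle e_i,e_j\rangle$ has dimension $d_i+d_j$, at most two Jordan blocks, and nilpotency index $d_i+1$. Thus $(d_i,d_j)$ becomes $(d_i+1,d_j-1)$, and $\sum_hd_h^2$ increases. By downward induction on this bounded integer, every $N$ lies in the closure of $\mathscr D$.

Now let $N\in\mathscr D$, with generators ordered so that $d_1\ge\dots\ge d_q$. Put $C:=\langle e_1,\dots,e_{q-r}\rangle$. Then $N\subseteq C$ or $C\subseteq N$. An invertible $q\times q$ matrix $\Theta$, acting on the generators, defines an automorphism of $M$ that commutes with $T$ and acts on $K$ by the same matrix. We can choose $\Theta$ arbitrarily close to $I$ so that $\Theta C\cap K$ is complementary to $U\cap K$ in $K$. Then $\Theta C\cap U=0$. Since $\dim U=r\ell$, the subspace $\Theta C$ is an invariant complement of $U$.

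If $N\subseteq C$, then $\Theta N=\Theta C\cap(\Theta N+U)$. If $C\subseteq N$, then $\Theta N=(\Theta N\cap U)+\Theta C$. In both cases $\Theta N\preceq\Theta C$, so $N$ is a limit of non-spurious subspaces.
\epf

\begin{rem}
The counter-example in \cite[Remark 2]{AF} has one block of size two at each of $\frac12$ and $2$. By Theorem \ref{t-dense}, its spurious solutions are limits of non-spurious ones. Deleting its last state destroys this property. Let
$$J:=\begin{bmatrix}1/2&0\\1&1/2\end{bmatrix},\quad A=\diag(J,2),\quad B=R=I_3.$$
The form with matrix $\left[\begin{smallmatrix}-4/3&c\\c&1/3\end{smallmatrix}\right]$ on the first and third coordinates satisfies \eqref{form} for every real $c$. It gives the solution
$$Q_c=\frac{1}{4+9c^2}\begin{bmatrix}-3&0&9c\\0&0&0\\9c&0&12\end{bmatrix}.$$
The $(2,3)$ entry of \eqref{stein} reads $2P_{13}=0$, so $Q_c$ is spurious for all $c\ne0$. The matrices $Q_c$ and $0$ correspond to all the two-dimensional invariant subspaces of $\Gamma=\diag(J,\frac12)$. They form a circle that is a connected component of the solution set, and the families meet it in only two points. By Theorem \ref{t-cover}, no example with $n\le2$ exists under the hypotheses of Theorem \ref{t-dense}, since these exclude eigenvalues of modulus one.
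\end{rem}

\begin{rem}
The families can also have much smaller dimension than the solution set, both being regarded as semialgebraic sets. Let $a$ be even, $n=3a$, $B=R=I_n$, and $A=\diag(J,\dots,J,2I_a)$ with $a$ copies of $J$. Then $M=U\oplus W$, where $T$ has $a$ blocks of size two on $U$ and vanishes on the $a$-dimensional space $W$. The bijection \eqref{QN} is semialgebraic, so we may count dimensions in $\cI_T$.

Split $M$ into two invariant summands, each with $a/2$ blocks of each size. The graphs of the maps from one summand to the other that commute with $T$ are invariant. They depend on $(2+1+1+1)(a/2)^2=5a^2/4$ parameters.

A non-spurious subspace is determined by an invariant $U'\subseteq U$, a subspace $W'\subseteq W$, and a linear map from $W'$ to $(U\cap K)/(U'\cap K)$. Put $x:=\dim(U'\cap K)$, $z:=\dim TU'\le x$ and $y:=\dim W'$. Choosing $U'\cap K$, then $TU'$ inside it, and then $U'$ takes $x(a-x)+z(x-z)+z(a-x)$ parameters. Choosing $W'$ and the map takes $y(a-y)+y(a-x)\le(a-x/2)^2$ parameters. The total is at most
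$$a^2-\tfrac34x^2+z(a-z)\le a^2+az-\tfrac74z^2\le\tfrac87a^2.$$
So the dimension of the solution set exceeds that of the union of the families by at least $3a^2/28=n^2/84$.
\end{rem}

\end{document}
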